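# A Short Convergence Proof of the Auxiliary Problem Algorithm for the Monotone Generalized Linear Complementarity Problem Over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Zhang and Sun on the convergence of the auxiliary problem algorithm for the generalized linear complementarity problem over a polyhedral cone (GLCP). The problem is assumed to be solvable and monotone on its feasible region. The proof rests on one inequality of proximal point type, which controls both the iterates and the complementarity gap. It applies to every starting point and every positive regularization parameter, so the eigenvalue condition of the original theorem is unnecessary.

**Keywords** GLCP, auxiliary problem method, proximal point method, global convergence

## 1 Introduction

Given $M,N\in R^{m\times n}$ and $p,q\in R^m$, put $F(x)=Mx+p$ and $G(x)=Nx+q$. The GLCP asks for $x^*\in R^n$ with

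$$F(x^*)\in\mathscr K,\qquad G(x^*)\in\mathscr K^\circ,\qquad F(x^*)^\top G(x^*)=0. \tag{1.1}$$

Here $\mathscr K=\{v\in R^m\mid Av\ge0,\ Bv=0\}$, with $A\in R^{s\times m}$ and $B\in R^{t\times m}$, and $\mathscr K^\circ=\{u\mid u^\top v\ge0\text{ for all }v\in\mathscr K\}$. Farkas' lemma states that

$$\mathscr K^\circ=\{A^\top\lambda_1+B^\top\lambda_2\mid\lambda_1\in R^s_+,\ \lambda_2\in R^t\}. \tag{1.2}$$

We write $X=\{x\mid F(x)\in\mathscr K,\ G(x)\in\mathscr K^\circ\}$ for the feasible region and $X^*$ for the solution set. As in [1], we assume throughout that $X^*\ne\emptyset$.

Optimization reformulations of such problems were studied in [2,3]. Zhang and Sun [1] adapted a method of Ferris and Mangasarian [4] to the GLCP. They proved its global convergence when $M^\top N$ is positive semi-definite and the parameter $\gamma$ exceeds half the largest eigenvalue of an associated matrix. Theirs is the only proof we know that was written for this theorem. It uses a variational inequality reformulation, a co-coercivity lemma obtained by diagonalization, a descent estimate, a separate Lyapunov estimate, and a passage to the limit in the optimality conditions.

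The contribution of this paper is twofold. First, we replace all five steps by one inequality with a one-line derivation (Lemma 3.1), from which convergence follows in a few sentences. Second, the same argument covers every $\gamma>0$ and needs semi-definiteness only on differences of feasible points.

The observation behind the proof is that the algorithm is an exact proximal point method [5,6] in a suitable metric. Once this is seen, Lemma 3.1 is an instance of a classical estimate; see Güler [7], Chen and Teboulle [8], and Bačák [9, inequality (7)]. The final subsequence argument is the standard one for Fejér monotone sequences [10]. The closest application we know is that of Bemporad and Tatarenko [11, Proposition 4.3]. They apply the Euclidean proximal method to a quadratic program whose objective is a complementarity gap, and they quote [6] for convergence. The algorithm can also be read as a matrix splitting method, a class that Luo and Tseng [12] analyze through an error bound.

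Our proof invokes none of these results, and it omits steps that their proofs use. It does not first show that the step lengths vanish, as in [6], or that the objective values decrease, as in [7,9], and it needs no error bound. The saving over [1] is substantial. The saving over the shortest general proximal point proofs, transplanted to this setting, is modest, and we claim no new convergence mechanism for the proximal method itself.

Vectors are columns, $(x,\lambda_1,\lambda_2)$ denotes a stacked vector, and $\|\cdot\|$ is the Euclidean norm.

## 2 The equivalent reformulation of the GLCP

We use the following monotonicity hypothesis.

**Assumption 2.1.** $(x-x')^\top M^\top N(x-x')\ge0$ for all $x,x'\in X$.

It holds whenever $M^\top N$ is positive semi-definite, symmetric or not. That is the hypothesis used in the proofs of [1], where it is worded "positive semi-definite in $X$". Example 4.2 shows that the theorem would be false if this wording were read pointwise.

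For $y=(x,\lambda_1,\lambda_2)\in R^{n+s+t}$, define

$$f(y)=F(x)^\top G(x),$$

$$\bar\Omega=\{y\mid AF(x)\ge0,\ BF(x)=0,\ \lambda_1\ge0,\ G(x)=A^\top\lambda_1+B^\top\lambda_2\},$$

and let $Z=\{y\in\bar\Omega\mid f(y)=0\}$. The set $\bar\Omega$ is closed and convex. The function $f$ is quadratic, with $\nabla f(y)=\bar My+\bar q$, where

$$\bar M=\begin{pmatrix}M^\top N+N^\top M&0\\0&0\end{pmatrix},\qquad \bar q=\begin{pmatrix}M^\top q+N^\top p\\0\end{pmatrix}.$$

This is the reformulation of [1]. We need only two facts about it.

**Lemma 2.1** (i) $f\ge0$ on $\bar\Omega$, and $X^*$ is the set of $x$-components of the points of $Z$. In particular, $Z\neq\emptyset$.

(ii) Under Assumption 2.1, $d^\top\bar Md\ge0$ whenever $d$ is a difference of two points of $\bar\Omega$.

**Proof.** By (1.2), the $x$-components of the points of $\bar\Omega$ are exactly the points of $X$. Thus (i) follows from the definition of $\mathscr K^\circ$ and (1.1). For (ii), if the two points have $x$-components $x$ and $x'$, then $d^\top\bar Md=2(x-x')^\top M^\top N(x-x')\ge0$. ∎

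## 3 Auxiliary problem method and convergence

The algorithm is that of [1], with a wider range of parameters. There it is required that $\gamma>\frac12\mu_{max}$, where $\mu_{max}\ge0$ is the largest eigenvalue of $\bar M$.

**Algorithm 3.1**

**Step 1.** Take $\gamma>0$, $\varepsilon\ge0$ and $y^0\in R^{n+s+t}$, and put $k=0$.

**Step 2.** Let $y^{k+1}$ be the minimizer over $\bar\Omega$ of

$$\phi_k(y)=(y-y^k)^\top(\bar My+\bar q)+\tfrac12\gamma\|y-y^k\|^2. \tag{3.1}$$

**Step 3.** Stop if $\|y^{k+1}-y^k\|\le\varepsilon$. Otherwise increase $k$ by one and return to Step 2.

Suppose Assumption 2.1 holds. The Hessian of $\phi_k$ is $2\bar M+\gamma I$, so by Lemma 2.1(ii), $\phi_k$ is strongly convex on the nonempty closed convex set $\bar\Omega$. Hence $y^{k+1}$ exists and is unique. Below, $\{y^k=(x^k,\lambda_1^k,\lambda_2^k)\}$ is the infinite sequence obtained by repeating Step 2. It lies in $\bar\Omega$ for $k\ge1$.

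Put $H=\bar M+\gamma I$ and $V(d)=\frac12d^\top Hd$. Lemma 2.1(ii) gives

$$V(d)\ge\tfrac12\gamma\|d\|^2\quad\text{for every difference $d$ of two points of }\bar\Omega. \tag{3.2}$$

**Lemma 3.1** Under Assumption 2.1, for every $z\in Z$ and $k\ge1$,

$$0\le f(y^{k+1})\le V(y^k-z)-V(y^{k+1}-z). \tag{3.3}$$

**Proof.** The left inequality is Lemma 2.1(i). Write $a=y^k-z$ and $e=y^{k+1}-z$. Differentiating (3.1) gives

$$\nabla\phi_k(y^{k+1})=\nabla f(y^{k+1})-H(a-e).$$

Since $y^{k+1}$ minimizes $\phi_k$ on the segment joining it to $z$, we have $\nabla\phi_k(y^{k+1})^\top e\le0$. Expanding $0=f(z)$ about $y^{k+1}$ therefore yields

$$f(y^{k+1})=\nabla f(y^{k+1})^\top e-\tfrac12e^\top\bar Me\ \le\ (a-e)^\top He\ =\ V(a)-V(e)-V(a-e),$$

where we also used $e^\top\bar Me\ge0$. Finally, $V(a-e)\ge0$ by (3.2). ∎

**Theorem 3.1** Suppose that $X^*\ne\emptyset$ and Assumption 2.1 holds. For every $\gamma>0$ and every $y^0$, the sequence $\{y^k\}$ converges to a point of $Z$, and so $\{x^k\}$ converges to a solution of the GLCP.

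In particular, with $\varepsilon=0$, Algorithm 3.1 either stops at a solution or converges to one. With $\varepsilon>0$, it stops after finitely many iterations.

**Proof.** Fix $z\in Z$. By (3.2) and (3.3), the sequence $\{V(y^k-z)\}_{k\ge1}$ is nonnegative and nonincreasing, hence convergent. Thus $\{y^k\}$ is bounded by (3.2), and $f(y^k)\to0$ by (3.3). So $\{y^k\}$ has a cluster point $\bar y$, and $\bar y\in Z$ because $\bar\Omega$ is closed and $f$ is continuous.

Now take $z=\bar y$. The nonincreasing sequence $\{V(y^k-\bar y)\}_{k\ge1}$ has a subsequence tending to $0$, so it tends to $0$. By (3.2), $y^k\to\bar y$, and Lemma 2.1(i) shows that $x^k$ tends to a point of $X^*$.

As for the stopping rule, convergence gives $\|y^{k+1}-y^k\|\to0$. If $y^{k+1}=y^k$, the sequence is constant from then on, so $y^k=\bar y\in Z$. ∎

**Remark 3.1** The choice of $V$ comes from the identity

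$$\phi_k(y)+f(y^k)=f(y)+V(y-y^k),$$

which exhibits Step 2 as a proximal step for $f$ in the metric $H$. The Lyapunov function $\Delta$ of [1], centered at $z\in Z$, equals $V(y-z)+f(y)$. We keep only its first term. The second term then appears in (3.3) as a lower bound on the decrease, so one inequality both bounds the iterates and shows that their cluster points are solutions.

## 4 Examples

Two examples, both checkable by hand, clarify the hypotheses. The first lies outside the hypotheses used in [1].

**Example 4.1** Let $M=I$, $N=\mathrm{diag}(1,-1)$, $p=q=0$, $A=(1\ \ 0)$ and $B=(0\ \ 1)$. Then $X=R_+\times\{0\}$, so Assumption 2.1 holds although $M^\top N$ is indefinite. The points of $\bar\Omega$ are $(\xi,0,\xi,0)$ with $\xi\ge0$. From a feasible iterate, Step 2 minimizes $2\xi(\xi-\xi_k)+\gamma(\xi-\xi_k)^2$, which gives

$$\xi_{k+1}=\frac{1+\gamma}{2+\gamma}\,\xi_k.$$

The iterates tend to the solution $0$ for every $\gamma>0$, whereas $\frac12\mu_{max}=1$.

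The second example shows that Assumption 2.1 cannot be replaced by the pointwise condition $x^\top M^\top Nx\ge0$ for $x\in X$.

**Example 4.2** Let $M=A=I$, $t=0$, $p=0$, and

$$N=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad q=\begin{pmatrix}-3\\-3\end{pmatrix}.$$

The pointwise condition holds because $X\subseteq R^2_+$, and $(1,1)\in X^*$. The eigenvalues of $\bar M$ are $6,-2,0,0$, so $\gamma=5$ satisfies $\gamma>\frac12\mu_{max}$.

Start from the feasible point $y^0=(2,\frac12,0,\frac32)$, where $\nabla f(y^0)=(3,6,0,0)$. For $y\in\bar\Omega$ and $d=y-y^0$, the first component of $G(x)$ is $x_1+2x_2-3\ge0$, and hence

$$\phi_0(y)=3(x_1+2x_2-3)+d^\top\bar Md+\tfrac52\|d\|^2\ge\tfrac12\|d\|^2.$$

Since $\phi_0(y^0)=0$, we get $y^1=y^0$. The algorithm stops there although $f(y^0)=\frac34\neq0$.
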